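# Efficient Gaussian Drift Estimation for High-Dimensional Stochastic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The drift of a stochastic differential equation is often learned by expanding it in $n$ basis functions and minimizing a likelihood loss over $M$ independent trajectories. For fixed $n$, Guo, Cialenco and Zhong proved that the minimizer is asymptotically normal with covariance $B^{-1}/M$, where $B$ is the information matrix. We construct an estimator with the same covariance, up to a factor $1+o(1)$, whose entire studentized error vector is Gaussian up to an exponentially small error in total variation. It needs only $R\log n=o(M)$, where $R$ bounds the information of one trajectory relative to its mean. This sample size is optimal, whereas the likelihood minimizer can fail as soon as $Rn\gg M$. For standard bases the familiar restriction $n^2=o(M)$ becomes $n\log n=o(M)$. For splines in dimension $D\ge3$ the limit is of order $(M/\log M)^{D/(D-2)}$, which far exceeds the number of trajectories and is again optimal. The true drift need not lie in the span of the basis.

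## 1 Introduction

Models of particles, populations and prices combine a systematic force with random fluctuations. They are commonly written as stochastic differential equations (SDEs)
$$dx_t=f(x_t)\,dt+\sigma(x_t)\,dw_t,\qquad x_t,w_t\in\mathbb R^D,\tag{1}$$
with noise covariance $\Sigma=\sigma\sigma^\top$. When the drift $f$ is learned from trajectories, confidence bands and tests require the distribution of the estimation error.

Guo, Cialenco and Zhong [1, Theorem 1] find this distribution when $f$ lies in a fixed space of dimension $n$. They show that the minimizer of a noise-weighted loss is consistent, and that its coefficient error, multiplied by $\sqrt M$, converges to $\mathcal N(0,B^{-1})$. In high-dimensional systems, however, $n$ is large and may exceed $M$. The same noise drives both the increments and the regressors, and the resulting bias accumulates over the coefficients.

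In this work we determine how large $n$ can be. We give each trajectory a matrix weight computed from the earlier ones, which makes the error a continuous martingale plus a remainder. A saturated feedback rule makes the remainder exponentially small at almost no cost in variance. A small independent Gaussian term then completes the quadratic variation of the martingale, so that their sum is exactly Gaussian. Changing the estimator is necessary: the likelihood minimizer is not asymptotically normal in the range we cover.

Section 2 fixes the model. Section 3 gives the estimator, the convergence theorem and a lower bound. Section 4 treats general bases, independent agents and splines, and Section 5 concludes. The appendices contain the proofs.

### 1.1 Related Works

For independent paths, Comte and Genon-Catalot [2] obtain risk bounds on growing function spaces. For one long path, Dalalyan and Reiß [3] prove local asymptotic equivalence with a Gaussian shift under smoothness assumptions, and Nickl and Ray [4] prove Gaussian limits in weak norms.

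Normal approximation of likelihood and least squares estimators with many parameters generally requires $n^2=o(M)$, up to logarithms [5, 6, 7]. Bias correction goes further for a single functional [8, 9]. For the whole vector, Shao and Zhang [10] obtain the rate $n^{9/4}/\sqrt M$ over convex sets, and [11] improves such bounds for nonlinear statistics. For sums of independent vectors, Ling [12] and Zhilova [13] recently removed a factor $n^{1/4}$ from the classical bound over convex sets. Even for sums, the error can be of order $n/\sqrt M$ [14, Proposition 2.1]. General bounds of this kind therefore cannot reach $n\gg\sqrt M$. Our bound holds beyond that range and covers all Borel sets.

Several ingredients come from earlier work. Stopping at a prescribed information level gives an exactly normal estimator of one drift parameter, an idea of Novikov and of Liptser and Shiryaev [15, Chapter 17]. Fixing the variance from a first sample goes back to Stein [16], and completing a quadratic variation is a standard device in martingale limit theory.

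The closest construction is the decorrelation method of Deshpande, Mackey, Syrgkanis and Taddy [17], developed further in [18, 19]. We take from it the use of predictable weights and the decomposition (5) below. Those papers prove limit theorems in fixed dimension or for individual coordinates. Our weight rule is different, and we analyze it with the matrix hyperbolic cosine potential used in discrepancy theory [20]. Our preliminary scale estimate is of Maronna's type [21]. To our knowledge, the combination of efficiency, joint normality in total variation and optimal sample size is new.

## 2 Model Equation

As in [1], $f$ and $\sigma$ are globally Lipschitz, $\sigma(x)$ is symmetric positive definite, and we observe $M$ independent copies of (1) continuously on $[0,T]$. Filtrations satisfy the usual conditions. We write $\|\cdot\|$ for the operator norm and $\preceq$ for the semidefinite order.

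Let $\mathcal H$ be spanned by the columns of a measurable map $\Psi=[\psi_1\cdots\psi_n]:\mathbb R^D\to\mathbb R^{D\times n}$. We allow part of a trajectory to be ignored through a switch $\omega_t\in\{0,1\}$, progressively measurable with respect to that trajectory. Except in Section 4.3, $\omega\equiv1$. Put
$$\Phi_t=\omega_t\,\sigma^{-1}(x_t)\Psi(x_t),\qquad J(t)=\int_0^t\Phi_s^\top\Phi_s\,ds,\qquad Y(t)=\int_0^t\Phi_s^\top\sigma^{-1}(x_s)\,dx_s .$$
Both $J$ and $Y$ involve the noise only through $\Sigma(x_t)$, which the quadratic variation reveals. Let $J_m,Y_m$ be their values at time $T$ for trajectory $m$. The loss of [1] is $\frac1M\sum_m(\frac12\alpha^\top J_m\alpha-\alpha^\top Y_m)$, and its minimizer over $\mathbb R^n$ is $\hat\alpha=(\sum_mJ_m)^{-1}\sum_mY_m$.

We assume that $B=\mathbb EJ_1$ is finite and positive definite, and that $\mathbb E\int_0^T\omega_t|\sigma^{-1}f|^2(x_t)\,dt<\infty$. Let $\alpha^*$ attain
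$$d_{\mathcal H}^2=\min_\alpha\ \mathbb E\int_0^T\omega_t\,|\sigma^{-1}(f-\Psi\alpha)|^2(x_t)\,dt .$$
If $f\in\mathcal H$, then $f=\Psi\alpha^*$ and $d_{\mathcal H}=0$. With $r_t=\omega_t\sigma^{-1}(f-\Psi\alpha^*)(x_t)$, we have
$$Y(t)=J(t)\alpha^*+S(t)+e(t),\qquad S(t)=\int_0^t\Phi_s^\top dw_s,\qquad e(t)=\int_0^t\Phi_s^\top r_s\,ds,\tag{2}$$
and the normal equations give $\mathbb E\,e(T)=0$. Finally, for $R\ge1$ let
$$\eta(R)=\big\|B^{-1/2}\,\mathbb E\big[J_1\mathbf 1\{J_1\not\preceq RB\}\big]\,B^{-1/2}\big\| .$$
This is the share of information carried by trajectories that are, in some direction, more than $R$ times as informative as the average. For a fixed model, $\eta(R)\to0$ as $R\to\infty$.

## 3 Learning Framework

The estimator has two tuning parameters, $0<\varepsilon\le1/25$ and $R\ge1$. Two blocks of $N=\lceil\varepsilon M\rceil$ trajectories are used for calibration. The remaining $K=M-2N$ are used to estimate the drift.

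### 3.1 Estimation of the Information Matrix

For positive definite $A$, define
$$\mathcal M(A)=\frac1N\sum_{m=1}^N\min\Big\{1,\frac{2R}{\|A^{-1/2}J_mA^{-1/2}\|}\Big\}J_m .$$
This map is increasing and is bounded by $\frac1N\sum_{m\le N}J_m$. Started from that mean, its iterates therefore decrease to a limit $\hat A$. Each later trajectory is stopped at
$$\tau_m=T\wedge\inf\{t:J_m(t)\not\preceq2R\hat A\},$$
and a prime denotes evaluation at $\tau_m$. From the second block we compute
$$\hat B=\frac1N\sum_{m=N+1}^{2N}J_m',\qquad \alpha_0=\hat B^{-1}\frac1N\sum_{m=N+1}^{2N}Y_m' .$$
If $K\le0$, or if the starting mean, $\hat A$ or $\hat B$ is singular, the procedure returns $(\tilde\alpha,\hat V)=(0,I)$.

### 3.2 Estimation of the Drift Term

Pass to the basis $\Psi\hat B^{-1/2}$, in which $\hat B=I$, and renumber the remaining trajectories $1,\dots,K$. For a matrix with singular value decomposition $X=U\operatorname{diag}(x_i)V^\top$, write $\tanh X=U\operatorname{diag}(\tanh x_i)V^\top$. Set
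$$s=\frac1{(1-3\varepsilon)K},\qquad\gamma=\frac{\varepsilon}{9R},\qquad a=\frac\gamma s,\qquad v=(1+6\varepsilon)Ks^2 .$$
Starting from $\Delta_0=I$ and $Q_0=0$, compute
$$H_m=s\tanh(a\Delta_{m-1}),\qquad\Delta_m=\Delta_{m-1}-H_mJ_m',\qquad Q_m=Q_{m-1}+H_mJ_m'H_m^\top .\tag{3}$$
Draw $Z\sim\mathcal N(0,I_n)$ independently of the data, and let
$$\tilde\alpha=\alpha_0+\sum_{m=1}^KH_m(Y_m'-J_m'\alpha_0)+(vI-Q_K)_+^{1/2}Z,\tag{4}$$
where $+$ denotes the positive part. We return $\tilde\alpha$ in the original basis, together with the covariance $\hat V=v\hat B^{-1}$.

### 3.3 Derivation of the Weights

By (2), in the basis of Section 3.2,
$$\tilde\alpha-\alpha^*=\sum_mH_mS_m'+(vI-Q_K)_+^{1/2}Z+\xi,\qquad\xi=\Delta_K(\alpha_0-\alpha^*)+\sum_mH_me_m' .\tag{5}$$
The first sum is the terminal value of a continuous martingale with quadratic variation $Q_K$. We thus want $\Delta_K$ to be negligible while $Q_K$ stays close to $I/K$.

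The following informal comparison motivates (3). Constant weights $I/K$ give the right $Q_K$ but leave the sampling error of the $J_m'$ in $\Delta_K$. The linear rule $H_m=\gamma\Delta_{m-1}$ gives roughly $\Delta_K=e^{-\gamma K}I$ and $Q_K=\gamma I/2$, so a small remainder costs efficiency. Rule (3) acts linearly on small singular values and caps all weights at $s\approx1/K$.

### 3.4 Convergence Theorem

Let $Z'\sim\mathcal N(0,I_n)$ be independent of everything else. We write $d_{TV}$ for the total variation distance between laws.

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. Suppose that $\eta=\eta(R)\le1/4$, and put*
$$\delta=Cn\exp(-c\,\varepsilon^3M/R).$$
*Then, with probability at least $1-\delta$,*
$$\frac{B^{-1}}M\preceq\hat V\preceq\frac{1+40\varepsilon}{1-\eta}\,\frac{B^{-1}}M .\tag{6}$$
*Moreover,*
$$d_{TV}\Big(\big(\hat V,\ \hat V^{-1/2}(\tilde\alpha-\alpha^*)\big),\ \big(\hat V,\ Z'\big)\Big)\le\delta+C\,d_{\mathcal H}\sqrt{\frac{R+M\eta}{\varepsilon}} .\tag{7}$$

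The proof is in Appendix A. The constants do not depend on $D$, $T$ or the ellipticity of $\sigma$. For $f\in\mathcal H$ the last term vanishes, and we have the following consequences.

* **Fixed basis.** Take $R=\sqrt M$ and $\varepsilon=M^{-1/8}$. Then $\sqrt M(\tilde\alpha-\alpha^*)\to\mathcal N(0,B^{-1})$, which is the conclusion of [1], with no further moment assumption. The studentized error is within $Cn\,e^{-cM^{1/8}}$ of a Gaussian.
* **Growing basis.** Suppose $\eta(R)\to0$ and $R\log(2n)=o(M)$, and take $\varepsilon=(R\log(2n)/M)^{1/4}$. Then $\delta\to0$, and $MB^{1/2}\hat VB^{1/2}\to I$ in operator norm, in probability.
* **Inference.** Any confidence set or test designed for the model $\mathcal N(\alpha^*,\hat V)$ with known covariance keeps its level up to $\delta$. If the coefficients are restricted to a closed convex set, as in [1], the projection of $\tilde\alpha$ has the law of the projected Gaussian up to $\delta$. This includes boundary points.

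Call a pair $(\tilde\alpha,\hat V)$ **$(\varepsilon,\delta)$-Gaussian** if the left side of (7) is at most $\delta$ and $\hat V\preceq(1+\varepsilon)B^{-1}/M$ with probability at least $1-\delta$. Let $\varepsilon,\delta\le1/6$, $f\in\mathcal H$ and $J_1\preceq RB$ almost surely. By Theorem 1, such a pair exists once
$$M\ge C\varepsilon^{-3}R\log(n/\delta).$$
The joint dependence on $n$, $R$ and $\delta$ is optimal.

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1/6]$, $R\ge4$ and $\log(n/\delta)\ge C\varepsilon^{-2}$, where $C$ is an absolute constant. Suppose that*
$$M<\frac{R\log(n/\delta)}{288\,\varepsilon}.$$
*Then there is a model with $\sigma=I$ and $n$ bounded Lipschitz basis functions, satisfying $J_1\preceq RB$ almost surely for every $f\in\mathcal H$, in which no estimator, randomized or not, is $(\varepsilon,\delta)$-Gaussian for all $f\in\mathcal H$.*

The model is given in Section 4.2 and the proof in Appendix B.1.

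## 4 Examples

### 4.1 Example: General Bases

If the leverage is bounded, meaning $T\operatorname{tr}(B^{-1}\Psi^\top\Sigma^{-1}\Psi)(x)\le\kappa n$ for all $x$, then $\eta(\kappa n)=0$.

For an unbounded basis, suppose instead that $\mathbb E(u^\top J_1u)^2\le\kappa(u^\top Bu)^2$ for all $u$. Normalize $B=I$ and let $|u|=1$. By Cauchy–Schwarz,
$$\mathbb E\big[u^\top J_1u\,\mathbf 1\{\|J_1\|>R\}\big]\le R^{-1}\,\mathbb E[u^\top J_1u\operatorname{tr}J_1]\le\kappa n/R,$$
so $\eta(R)\le\kappa n/R$.

In both cases, for bounded $\kappa$ and $f\in\mathcal H$, the estimator is efficient and jointly Gaussian whenever $n\log(2n)=o(M)$, in any ambient dimension.

### 4.2 Example: Independent Agents

Consider $n$ agents with states $(y^j,z^j)\in\mathbb R^2$, driven by independent Brownian motions on $[0,1]$:
$$dy_t^j=\alpha_j\,\chi(z_t^j)\,g(y_t^j)\,dt+dw_t^j,\qquad dz_t^j=d\bar w_t^j .\tag{8}$$
Here $\chi(z)=\min\{1,\max\{z,0\}\}$ and $y_0^j=0$. Independently for each $j$, $z_0^j$ equals $\Lambda$ with probability $p$ and $-\Lambda$ otherwise. For large $\Lambda$, each agent is active in a fraction $p$ of the trajectories.

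The choice $g\equiv1$ proves Theorem 2. The choice $g=2+\tanh$ shows that the likelihood minimizer cannot replace $\tilde\alpha$.

**Proposition 1.** *Let $M\to\infty$ with $n\ge2$, $R\ge18$, $R\log n=o(M)$ and $Rn/M\to\infty$. There are models (8), with $\alpha^*=0$ and $J_1\preceq RB$ almost surely, and deterministic unit vectors $u$, such that*
$$\sqrt M\,u^\top B^{1/2}(\hat\alpha-\alpha^*)\to-\infty\quad\text{in probability}.$$

For $R=n$ this covers the whole range $\sqrt M\ll n\ll M/\log M$, where Theorem 1 still applies.

### 4.3 Example: Splines and Piecewise Polynomials

Divide $\mathcal U=[0,1]^D$ into cubic cells of side $h$. Let $\mathcal H_h$ be any space of vector fields that vanish outside $\mathcal U$ and are polynomial of degree at most $k$ on each cell. This includes tensor B-splines, as used in [1], and $n\le Ch^{-D}$.

Assume that the occupation measure $\rho=\frac1T\int_0^T\operatorname{Law}(x_t)\,dt$ has a density on $\mathcal U$ between two positive constants. This holds, for example, for a stationary process with a positive continuous invariant density. Define
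$$\mathsf r_h=\begin{cases}1,&D=1,\\ \log(e/h),&D=2,\\ h^{2-D},&D\ge3.\end{cases}$$
Let $\omega_t=1$ when $x_t\in\mathcal U$ and the trajectory has so far spent less than $\lambda h^D\mathsf r_h$ time in its current cell, and $\omega_t=0$ otherwise. Write $B^\circ$ for the information matrix without the switch, and $E_h=\inf_{g\in\mathcal H_h}\|f-g\|_{L^2(\mathcal U)}$.

**Theorem 3.** *(i) There are $\lambda_0,C,c>0$, independent of $h$ and $M$, such that the following holds for $\lambda\ge\lambda_0$. With $\varepsilon=1/\lambda$ and $R=\lambda^2\mathsf r_h$, the estimator is $(C/\lambda,\delta')$-Gaussian relative to $B^\circ$, where*
$$\delta'=Ch^{-D}\exp\Big(-\frac{cM}{\lambda^5\mathsf r_h}\Big)+C\lambda^{3/2}\mathsf r_h^{1/2}E_h .$$
*Its target satisfies $\|f-\Psi\alpha^*\|_{L^2(\mathcal U)}\le CE_h$.*

*(ii) Let $D\ge3$, $k\ge4D$, and let $\mathcal H_h$ contain all such piecewise polynomials. There is a family of drifts in $\mathcal H_h$, with $\sigma=I$ and a common initial law, on which the constants in (i) are uniform. If $h$ is small and $M\le c\,h^{2-D}\log(1/h)$, no estimator is $(1,1/6)$-Gaussian on this whole family.*

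For $n\asymp h^{-D}$, the first term of $\delta'$ vanishes, with $\lambda\to\infty$ slowly, in the following ranges.

| Dimension | Admissible number of parameters |
|---|---|
| $D=1$ | $\log n=o(M)$ |
| $D=2$ | $\log n=o(\sqrt M)$ |
| $D\ge3$ | $n=o\big((M/\log M)^{D/(D-2)}\big)$ |

The finite-dimensional assumption on $f$ can now be dropped. Suppose $f$ is $\beta$-Hölder on $\mathcal U$ with $\beta>D/2-1$, and use all piecewise polynomials of degree $k\ge\beta$, so that $E_h\le Ch^\beta$. Choose $\lambda=\log M$ and $h\asymp M^{-q}$, with $2\beta q>1$ and $(D-2)q<1$. Then $\delta'\to0$, and the target is within $o(M^{-1/2})$ of $f$ in $L^2(\mathcal U)$.

For $D\le3$ this applies to every Lipschitz drift. Under the restriction $n^2=o(M)$, making $h^\beta=o(M^{-1/2})$ would require $\beta>D$.

## 5 Conclusion

Efficient Gaussian inference for the entire drift needs of order $R\log n$ trajectories, while the likelihood minimizer can need of order $Rn$. After calibration, the estimator makes one pass through the data.

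There are three limitations. The estimator uses auxiliary randomness, though only for an $O(\varepsilon)$ fraction of its variance (see the end of Appendix A). The powers of $\varepsilon$ in Theorems 1 and 2 do not match. Finally, as in the theorem of [1], observation is continuous in time.

## Appendix A: Learning Framework

### A.1 Auxiliary Results

We use the Golden–Thompson inequality $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric matrices, and the following form of the matrix Freedman inequality.

**Theorem 4** ([22]). *Let $X_m$ be a finite adapted sequence of $n\times n$ matrices with $0\preceq X_m\preceq LI$ and $\sum_m\mathbb E_{m-1}X_m\preceq\mu I$ almost surely. For $0<t\le1$,*
$$\mathbb P\Big(\Big\|\sum_m(X_m-\mathbb E_{m-1}X_m)\Big\|\ge t\mu\Big)\le2n\,e^{-t^2\mu/(3L)} .$$

This is [22, Theorem 1.2] applied to both signs. The increments have norm at most $L$, and the predictable variation is at most $L\mu I$.

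Let $\mathcal P$ be the $\sigma$-field generated by the two calibration blocks. Let $G=\mathbb E[J_m'\mid\hat A]$ for any trajectory after the first block.

**Lemma 1.** *Suppose $\eta\le1/4$. There is an event $\Omega_0\in\mathcal P$ with $\mathbb P(\Omega_0^c)\le6n\,e^{-c\varepsilon^3M/R}$ on which*
$$(1-\eta)B\preceq G\preceq B,\qquad(1-\varepsilon)G\preceq\hat B\preceq(1+\varepsilon)G,\qquad J_m'\preceq6R\hat B$$
*for all stopped trajectories. Moreover,*
$$\mathbb E\big[\mathbf 1_{\Omega_0}|\hat B^{1/2}(\alpha_0-\alpha^*)|\big]\le\sqrt{2n/N}+d_{\mathcal H}.$$

*Proof.* The summands of $\mathcal M(B/2)$ and $\mathcal M(2B)$ lie between $0$ and $4RB$ and have mean at most $B$. Those of $\mathcal M(B/2)$ equal $J_m$ when $J_m\preceq RB$, so their mean is at least $\frac34B$. Apply Theorem 4 with $t=1/4$, after conjugating by $B^{-1/2}$. Outside an event of probability $4n\,e^{-N/(192R)}$,
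$$\mathcal M(B/2)\succeq B/2,\qquad\mathcal M(2B)\preceq\tfrac54B .$$

By monotonicity, the starting mean and all iterates are then at least $B/2$. Hence $\hat A\succeq B/2$, and $\hat A=\mathcal M(\hat A)$ by continuity. Note that $\mathcal M(tA)\preceq t\mathcal M(A)$ for $t\ge1$. If $\theta=\|B^{-1/2}\hat AB^{-1/2}\|$ exceeded $2$, we would get
$$\hat A\preceq\mathcal M(\theta B)\preceq\tfrac\theta2\mathcal M(2B)\preceq\tfrac58\theta B,$$
a contradiction. Thus $B/2\preceq\hat A\preceq2B$.

It follows that $J_m'\preceq4RB$, and that $J_m'=J_m$ whenever $J_m\preceq RB$. This proves the bounds on $G$ and gives $J_m'\preceq\frac{16}3RG$. Conditionally on the first block, Theorem 4 gives the bounds on $\hat B$ outside an event of probability $2n\,e^{-\varepsilon^2N/(18R)}$. Since $\varepsilon\le1/9$, these imply $J_m'\preceq6R\hat B$.

Let bars denote averages over the second block. By (2),
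$$\hat B^{1/2}(\alpha_0-\alpha^*)=\hat B^{-1/2}\bar S'+\hat B^{-1/2}\bar e' .$$
On $\Omega_0$, the squared norm of the first term is at most $2\bar S'^\top G^{-1}\bar S'$. By the Itô isometry, this bound has conditional mean $2n/N$ given the first block. By Cauchy–Schwarz, the squared norm of the second term is at most the block average of $\int_0^T|r_t|^2dt$, which has mean $d_{\mathcal H}^2$. ∎

The next lemma is the main step. For $X=U\operatorname{diag}(x_i)V^\top$, put
$$F(X)=\sum_i(\cosh x_i-1),\qquad\Gamma(X)=V\operatorname{diag}(\sinh x_i\tanh x_i)V^\top .$$

**Lemma 2.** *We have $\operatorname{tr}\Gamma(X)\ge F(X)\ge\frac12\|X\|_F^2$. If $J\succeq0$ and $\gamma\|J\|\le2\varepsilon/3$, then*
$$F\big(X-\gamma\tanh(X)J\big)\le F(X)-\gamma(1-\varepsilon)\operatorname{tr}(\Gamma(X)J).$$

*Proof.* The function
$$\sinh x\tanh x=\cosh x\tanh^2x=\cosh x-1/\cosh x$$
dominates both $\cosh x-1$ and $\tanh^2x$. Together with $\cosh x-1\ge x^2/2$, this gives the first claim.

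Let $\mathsf c,\mathsf s,\mathsf t$ be the diagonal matrices with entries $\cosh x_i,\sinh x_i,\tanh x_i$. Write $\Theta=\tanh X$ and $\Gamma=\Gamma(X)$. The symmetric dilation of $X$ satisfies
$$\mathcal L(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad e^{\mathcal L(X)}=\begin{pmatrix}U\mathsf cU^\top&U\mathsf sV^\top\\V\mathsf sU^\top&V\mathsf cV^\top\end{pmatrix},$$
so $\operatorname{tr}e^{\mathcal L(X)}=2n+2F(X)$.

The matrix $P=-\gamma\mathcal L(\Theta J)$ has norm at most $1$, so $e^P\preceq I+P+P^2$. Direct multiplication gives
$$\operatorname{tr}(e^{\mathcal L(X)}P)=-2\gamma\operatorname{tr}(\Gamma J),$$
$$\operatorname{tr}(e^{\mathcal L(X)}P^2)=\gamma^2\operatorname{tr}(\Gamma J^2)+\gamma^2\operatorname{tr}(V\mathsf cV^\top J\Theta^\top\Theta J).$$
In the last trace write $\mathsf c=(\mathsf c-I)+I$. Since $\Theta^\top\Theta=V\mathsf t^2V^\top\preceq I$, that trace is at most
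$$\operatorname{tr}\big(V(\mathsf c-I)V^\top J^2\big)+\operatorname{tr}(V\mathsf t^2V^\top J^2)\le2\operatorname{tr}(\Gamma J^2).$$
The Golden–Thompson inequality now yields
$$2F(X-\gamma\Theta J)\le2F(X)-2\gamma\operatorname{tr}(\Gamma J)+3\gamma^2\operatorname{tr}(\Gamma J^2).$$
We conclude by using $J^2\preceq\|J\|J$. ∎

### A.2 Proof of Theorem 1

There is nothing to prove if $\delta\ge1$. By taking $C$ large and $c$ small, we may therefore assume
$$\varepsilon^3M\ge100R,\qquad n\,e^{-\varepsilon^2K/(9R)}\le1 .$$
Then $K\ge(1-4\varepsilon)M$ and $a\ge\varepsilon M/(20R)$, and consequently
$$a^{-1}\le\varepsilon,\qquad a^{-1}\sqrt K\le\sqrt R,\qquad6R\le\varepsilon K,\qquad1\le Ks\le2 .\tag{9}$$

**Step 1: the covariance.** On $\Omega_0$, Lemma 1 gives
$$\frac{v}{1+\varepsilon}B^{-1}\preceq\hat V\preceq\frac v{(1-\varepsilon)(1-\eta)}B^{-1}.$$
Here $v/(1+\varepsilon)\ge1/M$, and
$$\frac{Mv}{1-\varepsilon}\le\frac{1+6\varepsilon}{1-11\varepsilon}\le1+40\varepsilon .$$
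This proves (6).

We now condition on $\mathcal P$, work on $\Omega_0$, and use the basis in which $\hat B=I$. The last $K$ stopped trajectories are independent and identically distributed, with
$$(1-\varepsilon)I\preceq G\preceq(1+2\varepsilon)I,\qquad\|J_m'\|\le6R,\qquad B\preceq2I .$$
The weight $H_m$ is determined by the earlier trajectories, and $\|H_m\|\le s$.

**Step 2: the residual.** By (3), the matrices $X_m=a\Delta_m$ satisfy $X_m=X_{m-1}-\gamma\tanh(X_{m-1})J_m'$. Lemma 2 gives
$$\mathbb E_{m-1}F(X_m)\le\big(1-\gamma(1-\varepsilon)^2\big)F(X_{m-1})\le e^{-\gamma(1-2\varepsilon)}F(X_{m-1}).$$
Since $F(X_0)\le ne^a/2$ and $a=\gamma K(1-3\varepsilon)$, we obtain
$$\mathbb E\big[\|\Delta_K\|_F^2\mid\mathcal P\big]\le na^{-2}e^{-\varepsilon\gamma K}=na^{-2}e^{-\varepsilon^2K/(9R)} .\tag{10}$$

**Step 3: the quadratic variation.** Apply Theorem 4 to $H_mJ_m'H_m^\top$, with $L=6Rs^2$, $\mu=(1+2\varepsilon)Ks^2$ and $t=\varepsilon$. The event
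$$\Omega_1=\{\|Q_K\|\le(1+4\varepsilon)Ks^2\}$$
has conditional probability at least $1-2n\,e^{-\varepsilon^2K/(18R)}$.

Let $\nu$ be the first $m$ with $\|Q_m\|>(1+4\varepsilon)Ks^2$, or $K$ if there is none. Each increment of $Q_m$ has norm at most $6Rs^2\le\varepsilon Ks^2$. Hence, always,
$$vI-Q_\nu\succeq\varepsilon Ks^2I\succeq(\varepsilon/K)I .\tag{11}$$

**Step 4: an exact Gaussian.** Define
$$W=\sum_{m\le\nu}H_mS_m'+(vI-Q_\nu)^{1/2}Z .$$
For fixed $\zeta\in\mathbb R^n$, Itô's formula shows that
$$\exp\big(i\zeta^\top S_m(t\wedge\tau_m)+\tfrac12\zeta^\top J_m(t\wedge\tau_m)\zeta\big)$$
is a local martingale. It is bounded, so it has mean one.

Apply this successively for $m=K,\dots,1$ with $\zeta=\mathbf 1\{m\le\nu\}H_m^\top u$, which is determined by the earlier trajectories. Integrating out $Z$ first, we find
$$\mathbb E[e^{iu^\top W}\mid\mathcal P]=e^{-v|u|^2/2}\,\mathbb E\Big[\exp\Big(iu^\top\sum_{m\le\nu}H_mS_m'+\tfrac12u^\top Q_\nu u\Big)\,\Big|\,\mathcal P\Big]=e^{-v|u|^2/2}.$$
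So $W\sim\mathcal N(0,vI)$ given $\mathcal P$. On $\Omega_1$ we have $\nu=K$, and (5) reads $\tilde\alpha-\alpha^*=W+\xi$.

**Step 5: removing the remainder.** Given all trajectories, $W$ and $W+\xi$ are Gaussian with the same covariance, and their means differ by $\xi$. By (11), their total variation distance is at most $\sqrt{K/\varepsilon}\,|\xi|$.

To bound $\xi$, Cauchy–Schwarz gives $|e_m'|^2\le6R\int_0^T|r_t|^2dt$. Since $\mathbb E\,e(T)=0$, it also gives
$$\big|\mathbb E[e_m'\mid\mathcal P]\big|=\Big|\mathbb E\Big[\int_{\tau_m}^T\Phi_t^\top r_t\,dt\,\Big|\,\mathcal P\Big]\Big|\le\|B-G\|^{1/2}d_{\mathcal H}\le\sqrt{2\eta}\,d_{\mathcal H}.$$
The vectors $H_m(e_m'-\mathbb E[e_m'\mid\mathcal P])$ are martingale differences. Using their orthogonality and (10),
$$\mathbb E[|\xi|\mid\mathcal P]\le\sqrt n\,a^{-1}e^{-\varepsilon^2K/(18R)}|\alpha_0-\alpha^*|+s\sqrt{6KR}\,d_{\mathcal H}+Ks\sqrt{2\eta}\,d_{\mathcal H}.$$
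Lemma 1, (9) and $K/N\le1/\varepsilon$ now give
$$\sqrt{K/\varepsilon}\ \mathbb E[\mathbf 1_{\Omega_0}|\xi|]\le\sqrt2\,n\,e^{-\varepsilon^2K/(18R)}+C\,d_{\mathcal H}\sqrt{(R+M\eta)/\varepsilon}.$$

The matrix $\hat V$ is $\mathcal P$-measurable, and the studentized error is $v^{-1/2}(\tilde\alpha-\alpha^*)$ in the present basis. The left side of (7) is therefore at most the last display plus $\mathbb P(\Omega_0^c)+\mathbb P(\Omega_0\setminus\Omega_1)$. This proves (7). ∎

**Size of the randomization.** On $\Omega_0$, by (10) and Theorem 4, we have $\|\Delta_K\|\le\varepsilon$ and $\sum_mJ_m'\preceq(1+4\varepsilon)KI$ outside an event of probability $O(\delta)$. Since $\sum_mH_mJ_m'=I-\Delta_K$, Cauchy–Schwarz then gives
$$Q_K\succeq\frac{(1-\varepsilon)^2}{(1+4\varepsilon)K}\,I .$$
The last term of (4) thus has covariance at most $C\varepsilon vI$.

## Appendix B: Examples

### B.1 Example: Independent Agents

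In model (8), $J_1$ is diagonal with entries $\int_0^1\chi(z_t^j)^2g(y_t^j)^2dt$. Call a path of $z^j$ *stable* if it stays within $\Lambda-1$ of its starting point. Stability is independent of the starting point, and along a stable path $\chi(z^j_t)$ is constantly $0$ or $1$.

**Proof of Theorem 2.** Take $g\equiv1$ and $p=2/R$, and put $\mu=Mp$ and $\ell=\log(n/\delta)$. Then $B=bI$, where $b$ does not depend on $\alpha$ and tends to $p$ as $\Lambda\to\infty$. Choose $\Lambda$ so that $b\ge p/(1+\varepsilon)$ and $M$ independent paths are all stable with probability at least $1/2$. Then $J_1\preceq I\preceq RB$.

Suppose an estimator is $(\varepsilon,\delta)$-Gaussian for every $\alpha$. Let $t^2=2\ell(1+\varepsilon)/(Mb)$, and let $\pi(x)=\mathbb P(\mathcal N(0,1)>x)$. Since $2\pi(x)\le e^{-x^2/2}$, a union bound gives
$$\mathbb P_\alpha\big(\max_j|\tilde\alpha_j-\alpha_j|\le t\big)\ge1-3\delta\quad\text{for all }\alpha .$$

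Give $\alpha$ the prior $\mathcal N(0,\tau^2I)$, and let $I_j=\sum_m(J_m)_{jj}$. By Girsanov's formula, the coordinates of $\alpha$ are independent and Gaussian under the posterior, with precisions $I_j+\tau^{-2}$. An interval of half-length $t$ therefore has posterior probability at most $1-2\pi(t\sqrt{I_j+\tau^{-2}})$ in coordinate $j$. The $I_j$ are independent and identically distributed, with a law free of $\alpha$. Letting $\tau\to\infty$ gives
$$1-3\delta\le(1-q)^n,\qquad q=2\,\mathbb E\,\pi(t\sqrt{I_1}).$$
Hence $q\le6\delta/n=6e^{-\ell}$.

For a lower bound on $q$, let $N_1\sim\operatorname{Bin}(M,p)$ count the trajectories with $z_0^1=\Lambda$, and let $A=\{N_1\le(1-3\varepsilon)\mu\}$. If $p$ is replaced by $(1-6\varepsilon)p$, Markov's inequality gives $A$ probability at least $3\varepsilon$. The likelihood ratio of this change has second moment
$$\Big(1+\frac{36\varepsilon^2p}{1-p}\Big)^M\le e^{72\varepsilon^2\mu}.$$
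By Cauchy–Schwarz, $\mathbb P(A)\ge9\varepsilon^2e^{-72\varepsilon^2\mu}$.

If $A$ occurs and all $M$ paths of $z^1$ are stable, then $I_1=N_1$ and
$$t^2I_1\le2\ell(1+\varepsilon)^2(1-3\varepsilon)\le2\ell(1-\varepsilon).$$
Using $\pi(x)\ge e^{-x^2/2}/(\sqrt{2\pi}(1+x))$, we get
$$6e^{-\ell}\ge q\ge c\,\varepsilon^2\ell^{-1/2}e^{-72\varepsilon^2\mu}e^{-(1-\varepsilon)\ell}.$$
Thus
$$72\varepsilon^2\mu\ge\varepsilon\ell-\log(C\sqrt\ell/\varepsilon^2)\ge\varepsilon\ell/2,$$
where the last step uses $\ell\ge C\varepsilon^{-2}$. Since $\mu=2M/R$, this contradicts the assumed bound on $M$. ∎

**Proof of Proposition 1.** Take $g=2+\tanh$, $\alpha^*=0$, $p=18/R$ and $\mu=Mp$. For a scalar Brownian motion $w$, let
$$\mathsf S=\int_0^1g(w_t)\,dw_t,\qquad\mathsf J=\int_0^1g(w_t)^2dt\in[1,9],\qquad\theta=\mathbb E\mathsf J .$$
The Clark–Ocone formula and the Itô isometry give
$$\mathbb E[\mathsf S\mathsf J]=\int_0^1\!\!\int_0^t\mathbb E\big[g(w_s)(g^2)'(w_t)\big]\,ds\,dt>0 .$$
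We have $B=bI$. Let $\Lambda$ grow so fast that $b\ge p/2$, $b/(p\theta)\to1$, and all $nM$ paths are stable with probability tending to one. Then $J_1\preceq9I\preceq RB$.

For averages of $k$ independent copies of $(\mathsf S,\mathsf J)$, use the identity
$$\frac1{\bar{\mathsf J}}=\frac1\theta-\frac{\bar{\mathsf J}-\theta}{\theta^2}+\frac{(\bar{\mathsf J}-\theta)^2}{\theta^2\bar{\mathsf J}} .$$
Since $\bar{\mathsf J}\ge1$, Cauchy–Schwarz yields
$$\mathbb E\frac{\bar{\mathsf S}}{\bar{\mathsf J}}=-\frac{\mathbb E[\mathsf S\mathsf J]}{\theta^2k}+O(k^{-3/2}),\qquad\mathbb E\Big(\frac{\bar{\mathsf S}}{\bar{\mathsf J}}\Big)^2\le\frac\theta k .$$

Let $N_j\sim\operatorname{Bin}(M,p)$ count the trajectories with $z_0^j=\Lambda$. Form $\bar{\mathsf S}_j,\bar{\mathsf J}_j$ from $w^j$ over those trajectories, and put
$$\zeta_j=\sqrt{\mu\theta}\,(\bar{\mathsf S}_j/\bar{\mathsf J}_j)\,\mathbf 1\{N_j\ge\mu/2\}.$$
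These variables are independent and identically distributed, with $\mathbb E\zeta_j^2\le2\theta^2$ and, for large $M$, $\mathbb E\zeta_j\le-c\mu^{-1/2}$. As $n/\mu\to\infty$, Chebyshev's inequality gives $n^{-1/2}\sum_j\zeta_j\to-\infty$ in probability.

Since $\mu/\log n\to\infty$, all $N_j\ge\mu/2$ with probability tending to one. When this holds and all paths are stable, $\sqrt{Mb}\,\hat\alpha_j=\sqrt{b/(p\theta)}\,\zeta_j$. Take $u=n^{-1/2}(1,\dots,1)^\top$. ∎

### B.2 Example: Splines and Piecewise Polynomials

**Proof of Theorem 3(i).** Let $\nu_{\mathcal C}$ be the time spent in a cell $\mathcal C$ during $[0,T]$. We first show that
$$\sup_x\mathbb E_x\nu_{\mathcal C}\le Ch^D\mathsf r_h .\tag{12}$$

Fix a ball $\mathcal O$ containing the unit neighborhood of $\mathcal U$, with exit time $\tau$. Modify the coefficients outside $\mathcal O$ so that they are bounded, Lipschitz and uniformly elliptic. The modified process has a transition density bounded by $Ct^{-D/2}$ for $t\le1$ [23, Chapter 6], and hence by $C$ for $t\ge1$. Therefore, for $x\in\mathcal U$,
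$$\mathbb E_x\int_0^\tau e^{-t}\mathbf 1_{\mathcal C}(x_t)\,dt\le h^2+Ch^D\Big(1+\int_{h^2}^1t^{-D/2}dt\Big)\le Ch^D\mathsf r_h .$$

The coefficients are bounded on $\mathcal O$, so $q=\sup_{x\in\mathcal U}\mathbb E_xe^{-\tau}<1$. Let $m_*=\sup_x\mathbb E_x\int_0^\infty e^{-t}\mathbf 1_{\mathcal C}(x_t)\,dt\le1$. The strong Markov property, applied at the entrance to $\mathcal U$ and then at the exit from $\mathcal O$, gives $m_*\le Ch^D\mathsf r_h+qm_*$. Since $\mathbb E_x\nu_{\mathcal C}\le e^Tm_*$, this proves (12).

Put $L=\lambda h^D\mathsf r_h$. Apply the strong Markov property when the time spent in $\mathcal C$ reaches $L$, and then Markov's inequality. As $\mathbb E\nu_{\mathcal C}\le Ch^D$, this gives
$$\mathbb E(\nu_{\mathcal C}-L)_+\le Ch^D\mathsf r_h\,\mathbb P(\nu_{\mathcal C}\ge L)\le Ch^D/\lambda .$$

For $g=\Psi u\in\mathcal H_h$, equivalence of norms on polynomials gives $\sup_{\mathcal C}|g|^2\le Ch^{-D}\int_{\mathcal C}|g|^2$. Also $u^\top B^\circ u\asymp\|g\|_{L^2(\mathcal U)}^2$. Summing over cells,
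$$u^\top J_1u\le CL\sum_{\mathcal C}\sup_{\mathcal C}|g|^2\le C\lambda\mathsf r_h\,u^\top B^\circ u,$$
$$0\le u^\top(B^\circ-B)u\le C\sum_{\mathcal C}\sup_{\mathcal C}|g|^2\,\mathbb E(\nu_{\mathcal C}-L)_+\le\frac C\lambda\,u^\top B^\circ u .$$
For large $\lambda$ we thus have $B\succeq(1-C/\lambda)B^\circ$ and $\eta(\lambda^2\mathsf r_h)=0$.

The seminorm defining $d_{\mathcal H}$ is bounded by $C\|\cdot\|_{L^2(\mathcal U)}$, and is equivalent to that norm on $\mathcal H_h$. Hence $d_{\mathcal H}\le CE_h$. As $\Psi\alpha^*$ is the orthogonal projection of $f$ for this seminorm, we also have $\|\Psi\alpha^*-g\|_{L^2(\mathcal U)}\le C\|f-g\|_{L^2(\mathcal U)}$ for every $g\in\mathcal H_h$. The triangle inequality gives the bound on the target, and Theorem 1 gives the rest. ∎

**Proof of Theorem 3(ii).** *The family.* Let $P(x)=\prod_ix_i^2(1-x_i)^2$. The field $(\partial_2P,-\partial_1P,0,\dots,0)$ on the unit cube, extended by zero, is Lipschitz and divergence free. Let $\psi_{\mathcal C}$ be its copy rescaled to the cell $\mathcal C$.

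Select $\lceil h^{-1/2}\rceil$ cells at mutual distance at least $h^{1/3}$, which is possible for small $h$. Consider all drifts $f=\sum\alpha_{\mathcal C}\psi_{\mathcal C}$ supported on these cells. Take $\sigma=I$, $T=1$, and $x_0$ uniform on a large fixed ball $\mathcal O$ around $\mathcal U$.

Since $\operatorname{div}f=0$, the adjoint diffusion $x^*$ has drift $-f$. The density of $x_t$ at $x$ is thus $\mathbb P_x(x_t^*\in\mathcal O)/|\mathcal O|\le1/|\mathcal O|$. To travel from $\mathcal U$ to $\mathcal O^c$, the process must cross a region without drift, which forces a large oscillation of its driving Brownian motion. For a large ball, the density is therefore at least $1/(2|\mathcal O|)$ on $\mathcal U$ for $t\le1$, whatever $\alpha$ is.

The transition density is at most $C_Dt^{-D/2}$ for every bounded Lipschitz divergence-free drift. This is Nash's estimate [24], in which such a drift cancels from the energy identity; see also [25]. It implies (12) uniformly in $\alpha$, so the constants in (i) are uniform on the family.

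*Some selected cell is never visited.* Let $\mathcal C^+$ be the cube of side $3h$ concentric with a selected cell $\mathcal C$. There is no drift in $\mathcal C^+\setminus\mathcal C$, so a path started in $\mathcal C$ stays in $\mathcal C^+$ for time $ch^2$ with probability at least $1/2$. By the strong Markov property, for any initial law,
$$\mathbb P(\text{visit }\mathcal C\text{ during }[t_0,1])\le Ch^{-2}\int_{t_0}^2\mathbb P(x_t\in\mathcal C^+)\,dt .\tag{13}$$
In particular, one trajectory visits $\mathcal C$ with probability $p_{\mathcal C}\le Ch^{D-2}$.

Now start in another selected cell. Reaching $\mathcal C$ before time $h$ requires a Brownian oscillation of size $h^{1/3}$, which has probability $O(h)$. By (13) and Nash's estimate, a visit during $[h,1]$ has probability at most $Ch^{(D-2)/2}\le Ch^{1/2}$. Hence one trajectory visits two given selected cells with probability $p_{\mathcal C\mathcal C'}\le Ch^{D-2}h^{1/2}$.

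Let $A_{\mathcal C}$ be the event that all $M$ trajectories miss $\mathcal C$. If $M\le c\,h^{2-D}\log(1/h)$ with $c$ small, then $\mathbb P(A_{\mathcal C})=(1-p_{\mathcal C})^M\ge h^{1/4}$. Also
$$\frac{\mathbb P(A_{\mathcal C}\cap A_{\mathcal C'})}{\mathbb P(A_{\mathcal C})\mathbb P(A_{\mathcal C'})}\le(1+2p_{\mathcal C\mathcal C'})^M=1+o(1).$$
The expected number of missed cells is at least $h^{-1/4}$. By Chebyshev's inequality, some selected cell is missed with probability $1-o(1)$, uniformly in $\alpha$.

*Conclusion.* Fix a small $h$, and suppose an estimator is $(1,1/6)$-Gaussian on the family. Since $B^\circ$ is bounded below uniformly in $\alpha$, there is a finite $t$ such that, for every $\alpha$, the $L^2(\mathcal U)$ error is at most $t$ with probability at least $1/2$.

Give the $\alpha_{\mathcal C}$ independent $\mathcal N(0,\tau^2)$ priors. The likelihood does not involve the coefficient of a missed cell, so its posterior equals its prior. The Bayes probability of an error at most $t$ is therefore at most
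$$o(1)+\frac{t}{\tau\|\psi_{\mathcal C}\|_{L^2}} .$$
This is less than $1/2$ for large $\tau$, a contradiction. ∎
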